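# ASYMPTOTICALLY SHARP HÁJEK–RÉNYI INEQUALITIES FOR SAMPLING WITHOUT REPLACEMENT

Claude

*Autonomous unpublished manuscript*

We study the largest probability, over all populations of size $N$, that the sum in sampling without replacement strays $t$ standard deviations from its mean at some time during the first $n$ draws. The Hájek–Rényi inequalities of Sen (1970) and Serfling (1974) give a bound of about $t^{-2}\log n$. Put $G=t\varphi(t)\log n$, where $\varphi$ is the standard normal density. We show that the true value is $t^{-2}+(2+o(1))t^{-4}+(1+o(1))G$ when $t\to\infty$, $G\to0$ and $t^6\le n\le N/2$. A population of zeros with a small proportion of ones attains all three terms.

For arbitrary weights and moments of any even order, the best constant in the inequality is found up to a factor depending only on that order.

Consequences are drawn for confidence intervals under optional stopping and for independent, identically distributed observations.

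## 1. Introduction and key results

Let $X_1,\dots,X_N$ be the values $x_1,\dots,x_N$ of a finite population, taken in uniformly random order. Denote the population mean by $\mu$ and the variance by $\sigma^2=N^{-1}\sum(x_i-\mu)^2>0$. The sum $S_k=X_1+\dots+X_k$ has variance $\sigma^2v_k$, where $v_k=k(N-k)/(N-1)$. Our concern is with

$$Z_k=\frac{S_k-k\mu}{\sigma\sqrt{v_k}},\qquad \Pi_{n,N}(t)=\sup P\Big[\max_{1\le k\le n}|Z_k|\ge t\Big],$$

the supremum being over all populations of size $N$. Thus $\Pi_{n,N}(t)$ is the worst error probability of the Chebyshev confidence interval for $\mu$ when the sampler may stop at will during the first $n$ draws.

Theorem 2.3 of Serfling (1974), which includes an inequality of Sen (1970), bounds weighted maxima of the sums by martingale methods. With second moments and the present weights it gives

$$\Pi_{n,N}(t)\le \frac1{t^2}\sum_{k=1}^n\frac{N}{k(N-k+1)}=\frac{\log n+O(1)}{t^2},\qquad n\le N/2. \tag{1.1}$$

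For martingales in general the logarithm is needed. Indeed, for $t\ge1$, take independent summands of which the $k$th equals $\pm t\sqrt k$ with probability $1/(2kt^2)$ each, and is zero otherwise. They have unit variance, and their standardized sums reach modulus $t$ with probability $1-\prod_{k\le n}(1-1/(kt^2))$.

We determine how far (1.1) can be improved for sampling. Throughout, $G=t\varphi(t)\log n$. The upper bounds of Section 2 and the example of Section 5 have the following consequences.

**COROLLARY 1.1.** *Let $t\to\infty$ with $t^6\le n\le N/2$. If $G\to0$, then*

$$\Pi_{n,N}(t)=\frac1{t^2}+\frac{2+o(1)}{t^4}+(1+o(1))G. \tag{1.2}$$

*If $G\to\infty$, then $\Pi_{n,N}(t)\to1$.*

The last term of (1.2) is negligible even for $n$ as large as $\exp(e^{t^2/3})$. In that range Chebyshev's bound $t^{-2}$ holds, to first order, for all sample sizes at once. The second term shows that it does not hold exactly.

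**COROLLARY 1.2.** *If $t\to\infty$, $N\ge3t^6$ and $t\varphi(t)\log N\to0$, then*

$$\Pi_{N-1,N}(t)=\frac2{t^2}+\frac{3+o(1)}{t^4}+(2+o(1))\,t\varphi(t)\log N. \tag{1.3}$$

**COROLLARY 1.3.** *As $n\to\infty$, uniformly in $N\ge2n$,*

$$\sup_{t>0}t^2\,\Pi_{n,N}(t)\sim2\log\log n. \tag{1.4}$$

Hence the best constant in (1.1) is exponentially smaller than the one stated there. Section 3 finds the order of the best constant for all weights and all even moments.

Later maximal inequalities for finite populations, such as those of Bardenet and Maillard (2015), involve the range of the population, which is unrestricted here. The work closest to ours concerns independent, identically distributed summands. Pisier (1976) bounded the moments of order less than two of the iterated logarithm maximal function by means of the variance. Ruf and Waudby-Smith (2025) gave explicit iterated logarithm inequalities whose remainders involve truncated second moments. Neither result identifies the worst case. The term $G$ comes from the limit theorem of Darling and Erdős (1956), which Einmahl (1989) studied for a fixed distribution with finite variance.

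The terms $t^{-2}+2t^{-4}$ also occur, in the large-sample limit, in the expansion of Noé and Vandewiele (1968) for the one-sided standardized empirical process. Our example is a discrete version of that process. The main new fact is that no population does worse, to this order.

## 2. General results

In this section $\mu=0$ and $\sigma=1$. Note that $k/2\le k(1-k/N)\le v_k\le k$ for $k\le N/2$. Let $p_i$ be the time at which unit $i$ is drawn. The times of any given units are independent of the relative order of the other units.

Let $T_k$ be the sum of $k$ draws from a list of $N'$ values with mean $\bar y$. As in Serfling (1974), we use the martingale $(T_k-k\bar y)/(N'-k)$ and the reverse martingale $T_k/k$. Four lemmas precede the theorem.

**LEMMA 2.1.** *Let the values in the list have modulus at most $c$ and mean square at most $v$. Put $T^*=\max_{k\le l}|T_k-k\bar y|$, where $l\le N'$. For $\lambda,h>0$,*

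$$P[T^*\ge\lambda]\le lv/\lambda^2,\qquad P[T^*\ge2hc]\le11\,(lv/c^2)^h. \tag{2.1}$$

PROOF. The first bound follows from (1.5a) of Serfling (1974). For the second, assume $0<lv<c^2$ and define $\theta>0$ by $e^{\theta c}=c^2/(lv)$. Convex functions of the sum have no larger expectation without replacement than with it (Hoeffding (1963), Theorem 4). Hence

$$Ee^{\pm\theta(T_l-l\bar y)}\le\exp\{lv(e^{\theta c}-1-\theta c)/c^2\}\le e.$$

If $l\le N'/2$, apply Doob's inequality to the exponentials of $\pm\theta(N'-l)(T_k-k\bar y)/(N'-k)$. This gives the bound with $2e$ in place of $11$. For larger $l$, apply that case to both ends of the sequence. □

The next lemma treats crossings in which no summand is large. It combines truncation, in the manner of Fuk and Nagaev (1971), with the mixtures of Robbins (1970). Fix $h\ge7$ and put $\delta=1/(4h+6)$. For $l=1,2,4,\dots$ with $l\le N/2$, let $D_l(s)$ be the event that

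$$|Z_k|\ge s\quad\text{and}\quad\max_{i\le k}|X_i|\le\delta s\sqrt k\qquad\text{for some }k\in[l,2l),\ k\le N/2.$$

**LEMMA 2.2.** *There are numbers $\gamma_l\ge0$, depending only on the population, such that $\sum_l\gamma_l\le8$ and*

$$P[D_l(s)]\le(\log2+o(1))\,s\varphi(s)+C_hs^{12-2h}\gamma_l \tag{2.2}$$

*as $s\to\infty$, uniformly in $l$, $N$ and the population.*

PROOF. Take $\gamma_l=l/N+E\min(|X_1|^3l^{-1/2},|X_1|l^{1/2})$. Summing geometric series gives $\sum\gamma_l\le8$.

Put $c=\delta s\sqrt{2l}$, and replace by zero all values of modulus greater than $c$. On $D_l(s)$, some partial sum of fewer than $2l$ new values has modulus at least $s\sqrt{l/2}=(2h+3)c$.

Now delete any one unit $j$. The remaining list has mean square at most $2$ and total at most $N/c+c$ in modulus. Its first $2l-1$ partial sums therefore have means of modulus at most $2l/c+c\le2c$, for $s\ge1/\delta$. On $D_l(s)$ one of these sums deviates from its mean by at least $2hc$. By (2.1),

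$$P[D_l(s)\mid p_j]\le C_hs^{-2h}. \tag{2.3}$$

This proves (2.2) if $\gamma_l>s^{-12}$.

Suppose that $\gamma_l\le s^{-12}$, and put $c_0=\sqrt l/s^4$. Then

$$\sqrt l\,E[|X_1|;|X_1|>c_0]\le s^8\gamma_l\le s^{-4},\qquad lP[|X_1|>c_0]\le s^{12}\gamma_l.$$

Sum (2.3) over the events $\{p_j<2l\}$ with $|x_j|>c_0$. The part of $D_l(s)$ on which one of them occurs is then covered by the last term of (2.2).

On the remaining part, $S_k=T_k$ for $k<2l$, where $T_k$ is formed from $y_i=x_i1[|x_i|\le c_0]$. The martingale $M_k=N(T_k-k\bar y)/(N-k)$, $k<2l$, has increments bounded by $3c_0$. Their conditional variances are at most $(N/(N-k))^3=1+O(s^{-12})$. Thus, for some $\kappa=1+O(s^{-3})$ with $\kappa\ge1$,

$$\exp(\theta M_k/\kappa-k\theta^2/2)$$

is a supermartingale whenever $|\theta|\le2s/\sqrt l$. Since $|\bar y|\le s^{-4}/\sqrt l$, a crossing implies $|M_k|/\kappa\ge z\sqrt k$, where $z=s-O(s^{-2})$.

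Integrate the supermartingale against $d\theta/|\theta|$ over

$$(z-\sqrt z)/\sqrt{2l}\le|\theta|\le(z+\sqrt z)/\sqrt l.$$

The integral starts at $\log2+o(1)$. At a crossing it is at least

$$\int_{z-\sqrt z}^{z+\sqrt z}e^{uz-u^2/2}\,\frac{du}u=\frac{1+o(1)}{s\varphi(s)}.$$

The maximal inequality for nonnegative supermartingales completes the proof. □

For the rest of the section take $h=9$ and $K=\delta^{-2}=42^2$. Fix a small $\eta>0$, and let $t$ be large in terms of $\eta$. Constants in $O(\cdot)$ are absolute, while those in $O_\eta(\cdot)$ may depend on $\eta$. Since $Z_k^2\le N-1$ by the Cauchy–Schwarz inequality, we may assume $N>t^2$. Put

$$\alpha=t^{-2},\qquad a_i=x_i/t,\qquad m_i=a_i^2,\qquad L=\{i:m_i\ge1\},\qquad\beta=N^{-1}\sum_{j\notin L}m_j.$$

Then $\sum m_i=\alpha N$. Roughly speaking, unit $i$ causes a crossing when $p_i\le m_i$, and these events account for the term $t^{-2}$. The next term comes from interactions between pairs of units.

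Write $j\prec i$ if $|a_j|\le\eta|a_i|$. Call two units *comparable* if neither $j\prec i$ nor $i\prec j$. For $m_i\ge1/K$, let $T_l^i$ be the sum of the $a_j$ over the first $l$ units drawn that satisfy $j\prec i$. The list $\{a_j:j\prec i\}$ has size $N_i=N(1-O_\eta(\alpha))$ and mean square at most $2\alpha$. Its mean $\mu_i$ satisfies

$$a_i\mu_i=-N_i^{-1}\sum_{j\not\prec i}a_ia_j,\qquad|a_i\mu_i|\le2\alpha/\eta. \tag{2.4}$$

Since $m_i\le\alpha N$, the sum $T^i_l$ is defined for $l\le Km_i$, and $v_k=k(1-O(\alpha))$ for $k\le Km_i+1$. Put $\Delta_i=\max_{l\le Km_i}|T_l^i|/|a_i|$. From (2.4) and Lemma 2.1, with exponent $2$ in the second bound,

$$P[\Delta_i>\eta^3]=O_\eta(\alpha),\qquad P[\Delta_i>5\eta]=O_\eta(\alpha^2). \tag{2.5}$$

**LEMMA 2.3.** *For each $i\in L$ there is a function $\Lambda_i\ge1$ of the sequence $T^i$ with the following properties.*

(a) *If $\Delta_i\le5\eta$, $1\le k\le Km_i$ and $|a_i+T^i_{k-1}|\ge\sqrt{v_k}$, then $k\le\Lambda_i$.*

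(b) $\Lambda_i\ge(1-6\Delta_i)m_i$.

(c) *Its mean satisfies*

$$E\Lambda_i\le m_i-\frac{2(m_i-1)}N\sum_{j\ne i,\ j\not\prec i}a_ia_j+\frac{5m_i}N\sum_{j\prec i}m_j+O(\eta\alpha m_i).$$

PROOF. We suppress $i$ where possible. Put

$$l_0=\max\{1,\lceil(1-30\eta)(m-1)\rceil\},$$

so that $m/3\le l_0\le m$. Let $\rho$ be the largest $l\in[l_0,Km]$ with $|a+T_l|\ge\sqrt{v_{l+1}}$, and let $\rho=l_0$ if there is none. Define

$$\zeta=aT_\rho/\rho,\qquad\Lambda=1+(m-1)\{1+2\zeta+(5+C\eta)\zeta^2+2m/N\},$$

where $C$ is a large absolute constant. Clearly $\Lambda\ge1$. Also $|\zeta|\le3\Delta$, which gives (b).

Under the hypotheses of (a), $|\zeta|\le15\eta$. If $k-1<l_0$, then $k-1\le(1-30\eta)(m-1)\le\Lambda-1$. Otherwise $k-1\le\rho$ and $v_{\rho+1}\le(a+T_\rho)^2$. The latter inequality implies $\rho+1\le(1+11\eta)m$. Written out, it reads

$$\rho+1-\frac{\rho(\rho+1)}{N-1}\le m+2\rho\zeta+\frac{\rho^2\zeta^2}m.$$

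Hence $\rho(1-y)\le m-1$, where $y=2\zeta+(1+11\eta)\zeta^2+3m/(2N)$. Here $y=O(\eta)$ and $y^2=(4+O(\eta))\zeta^2+O(\eta m/N)$. The identity $(1-y)^{-1}=1+y+y^2/(1-y)$ now gives $\rho\le\Lambda-1$, proving (a).

Finally, $\rho$ is a stopping time for the reverse martingale $T_l/l$. Therefore $E\zeta=a\mu_i$ and

$$E\zeta^2\le E(aT_{l_0}/l_0)^2\le(a\mu_i)^2+\frac m{l_0N_i}\sum_{j\prec i}m_j.$$

Use (2.4) and $(m-1)/l_0\le1+O(\eta)$. Replacing $N_i$ by $N$ and omitting $(a\mu_i)^2$ costs $O_\eta(\alpha^2m)$ in $E\Lambda$. The term $j=i$ of (2.4) then cancels the term $2m/N$ in $\Lambda$, and (c) follows. □

To avoid rounding, let $u_i$ be $p_i$ minus an independent uniform variable on $(0,1)$. Each $u_i$ is uniform on $(0,N)$. Each pair $(u_i,u_j)$ has density $1/(N(N-1))$ off the diagonal unit squares, and zero on them. For $i\in L$ put $A_i=\{u_i\le\Lambda_i\}$. By independence,

$$P[A_i]\le E\Lambda_i/N. \tag{2.6}$$

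Call $i$ *active* if $p_i\le Km_i/\eta^2$, and let $\nu$ be the number of active units. Then $E\binom\nu3=O_\eta(\alpha^3)$. Let $\Omega$ be the event that all of the following hold:

(i) $\nu\le2$, and if $\nu=2$ both active units belong to $L$;

(ii) $\Delta_i\le5\eta$ for every active $i$ with $m_i\ge1/K$;

(iii) $\Delta_i,\Delta_j\le\eta^3$ whenever distinct $i,j\in L$ are active and comparable.

The variable $\Delta_i$ is independent of $p_i$, and of $(p_i,p_j)$ when $i,j$ are comparable. So (2.5) and union bounds give

$$P[\Omega^c]=O_\eta(\alpha^3+\alpha\beta). \tag{2.7}$$

Let $F$ be the event that, for some $k\le N/2$, both $|Z_k|\ge t$ and $\max_{i\le k}|X_i|>\delta t\sqrt k$.

**LEMMA 2.4.** *For pairs $\{i,j\}\subset L$ there are variables $Y_{ij}\in\{-1,0,1\}$, zero unless both units are active, such that on $\Omega$*

$$1_F\le Y:=\sum_{i\in L}1_{A_i}+\sum_{\{i,j\}\subset L}Y_{ij}. \tag{2.8}$$

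*Moreover $N(N-1)EY_{ij}\le g_{ij}+O(\eta m_im_j)$, where*

$$g_{ij}=\begin{cases}2a_ia_j\{(a_i+a_j)^2-1\}&\text{if }i,j\text{ are comparable},\\-m_im_j&\text{otherwise.}\end{cases}$$

PROOF. Suppose that $\Omega$ holds and that $k$ is a crossing time as in the definition of $F$. Let $i$ have the largest modulus among the first $k$ units, so that $k<Km_i$. Every $j\not\prec i$ among these units, including $i$ itself, is active. There are thus two possibilities.

In a *single crossing*, $i$ is the only such unit, and $S_k/t=a_i+T^i_{k-1}$. Then $i\in L$. This is immediate if $k=1$, and otherwise follows from $(1+5\eta)^2m_i\ge v_2$. By Lemma 2.3(a), $A_i$ occurs.

In a *joint crossing*, there is one more such unit $j$. Then $i,j\in L$ are comparable and $\sqrt{v_k}\le|a_i+a_j|+\eta^3|a_i|$. Consequently

$$p_i,p_j\le k\le R^+:=R+5\eta^3m_i,\qquad R=(a_i+a_j)^2. \tag{2.9}$$

This proves (2.8) when $\nu\le1$. Now fix $i,j\in L$ with $m_i\ge m_j$. We define $Y_{ij}$ and check (2.8) when these are the two active units. Areas below exclude the diagonal squares.

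*Case 1: $j\prec i$.* Put $Y_{ij}=-1$ if $u_i\le(1-30\eta)m_i$ and $u_j\le(1-30\eta)m_j$, and $Y_{ij}=0$ otherwise. There is no joint crossing, and $Y_{ij}=-1$ implies $A_i\cap A_j$ by Lemma 2.3(b). So (2.8) holds. Since $m_i\ge\eta^{-2}$, the region has area $(1-O(\eta))m_im_j$.

In the other cases put $m_i^-=(1-6\eta^3)m_i$, and likewise for $j$. By (iii), $u_i\le m_i^-$ implies $A_i$, and $u_j\le m_j^-$ implies $A_j$. Note also that $\eta^3m_i^2\le\eta m_im_j$.

*Case 2: comparable, with $a_ia_j>0$.* Let $b=\lfloor R^+\rfloor$, so that $b\ge m_i+m_j$. Put

$$Y_{ij}=1[u_i,u_j\le b]\,\big(1-1[u_i\le m_i^-]-1[u_j\le m_j^-]\big).$$

If $u_i,u_j\le b$, then $Y\ge1$. Otherwise (2.9) excludes a joint crossing. So (2.8) holds, and

$$N(N-1)EY_{ij}=(b-1)(b-m_i^--m_j^-)\le2a_ia_j(R-1)+O(\eta^3m_i^2).$$

*Case 3: comparable, with $a_ia_j<0$.* Here $R\le(1-\eta)^2m_i$, so $R^+\le m_i^-$ and a joint crossing implies $A_i$. If $R\le1$, then $g_{ij}\ge0$ and we take $Y_{ij}=0$. Otherwise let $-Y_{ij}$ be the indicator of

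$$\{u_i\le R^+,\ u_j\le m_j^-\}\ \cup\ \{R^+<u_i\le m_i^-,\ p_j<p_i\}.$$

On the first set both $A_i$ and $A_j$ occur. On the second, $A_i$ occurs, but there is neither a joint crossing nor a single crossing due to $i$. There $F$ implies $A_j$. Thus (2.8) holds. The total area is at least

$$(R-1)m_j^-+(R-1)(m_i^--R^+)=-2a_ia_j(R-1)+O(\eta^3m_i^2).$$

In each case the defining inequalities make both units active wherever $Y_{ij}\ne0$. □

**THEOREM 2.1.** *For every $\varepsilon>0$ there is $t_\varepsilon$ such that, for $t\ge t_\varepsilon$ and all $1\le n\le N/2$,*

$$\Pi_{n,N}(t)\le t^{-2}+(2+\varepsilon)t^{-4}+(1+\varepsilon)\,t\varphi(t)\log n, \tag{2.10}$$

$$\Pi_{N-1,N}(t)\le2t^{-2}+(3+\varepsilon)t^{-4}+(2+\varepsilon)\,t\varphi(t)\log N. \tag{2.11}$$

PROOF. A crossing by time $n$ implies $F$ or one of the events $D_l(t)$, $l\le n$. By Lemma 2.2, the latter events have total probability at most $(1+o(1))G+O(\alpha^3)$. Since $Y\ge-\binom\nu2$ everywhere, (2.7) and (2.8) give

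$$P[F]\le EY+2P[\Omega^c]+3E\tbinom\nu3\le EY+O_\eta(\alpha^3+\alpha\beta). \tag{2.12}$$

We estimate $EY$ by (2.6) and Lemmas 2.3 and 2.4. In Lemma 2.3(c), the terms with $j\notin L$ total $O_\eta(\beta m_i)$, and those with $i\prec j$ total $O(\eta\alpha m_i)$. Replacing $N(N-1)$ by $N^2$ in Lemma 2.4 costs $O_\eta(\alpha^3)$ in all.

Collect the remaining terms by pairs, with the common factor $N^{-2}$. A comparable pair in $L$ contributes

$$2a_ia_j\{(a_i+a_j)^2-1\}-2a_ia_j(m_i+m_j-2)=4m_im_j+2a_ia_j.$$

Any other pair contributes $5m_im_j-m_im_j$. This equals the same expression up to $O(\eta m_im_j)$, because $|a_ia_j|\ge1/\eta$ for such a pair. Put

$$Q=N^{-2}\sum_{\{i,j\}\subset L}m_im_j\le\alpha^2/2,\qquad d=N^{-1}\sum_{i\in L}a_i=-N^{-1}\sum_{j\notin L}a_j.$$

The right side of (2.12) is then at most

$$\alpha+4Q+d^2-(1-C_\eta\alpha)\beta+O(\eta\alpha^2).$$

The two expressions for $d$ give $|d|\le\alpha$ and $d^2\le\beta$, respectively. Hence $d^2-(1-C_\eta\alpha)\beta\le C_\eta\alpha d^2\le C_\eta\alpha^3$. It follows that

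$$P[F]\le\alpha+4Q+O(\eta\alpha^2),$$

and (2.10) follows on taking $\eta$ small.

For (2.11), let a tilde denote the same construction for the reversed order, with $\tilde u_i=N-u_i$. Note that $\tilde Z_k=-Z_{N-k}$ and that no unit is active at both ends. Let $J$ count the $i\in L$ with $u_i\le(1-30\eta)m_i$. On $\Omega\cap\tilde\Omega\cap\{\nu+\tilde\nu\le2\}$,

$$1_{F\cup\tilde F}\le Y+\tilde Y-J\tilde J,$$

because $J\tilde J\ne0$ forces $\nu=\tilde\nu=J=\tilde J=1$ and $Y,\tilde Y\ge1$. The right side is always at least $-\binom{\nu+\tilde\nu}2$, so the exceptional set again costs $O_\eta(\alpha^3+\alpha\beta)$. Also $EJ\tilde J\ge2(1-60\eta)Q$. The preceding computation therefore gives

$$P[F\cup\tilde F]\le2\alpha+6Q+O(\eta\alpha^2).$$

Adding the probabilities of the events $D_l(t)$ at both ends yields (2.11). □

## 3. Inequalities with arbitrary weights

Fix a positive integer $r$ and write $\|V\|=(EV^{2r})^{1/2r}$. For weights $w_1,\dots,w_{N-1}\ge0$, let $\Gamma_r(w)$ be the least constant such that

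$$P\Big[\max_{k<N}w_k\frac{|S_k-k\mu|}{\|S_k-k\mu\|}\ge t\Big]\le\frac{\Gamma_r(w)}{t^{2r}} \tag{3.1}$$

for every population of size $N$ and every $t>0$. Group the indices into blocks $\{k:l\le\min(k,N-k)<2l\}$, $l=1,2,4,\dots$. Let $\omega_1\ge\omega_2\ge\cdots$ be the maxima of $w$ over the blocks, arranged in decreasing order.

**THEOREM 3.1.** *There are positive constants $c_r,C_r$, depending only on $r$, such that*

$$c_r\max_j\{\omega_j^2\log(j+1)\}^r\le\Gamma_r(w)\le C_r\max_j\{\omega_j^2\log(j+1)\}^r.$$

PROOF. For the upper bound, take $\mu=0$, $\sigma=1$ and $\max_j\omega_j^2\log(j+1)=1$. We may assume that $t$ is large and, by reversal, consider only $k\le N/2$.

The joint law of the differences $X_i-X_{k+i}$, $i\le k$, is invariant under changes of sign. Expansion of the power and Jensen's inequality therefore give

$$(2\|S_k\|)^{2r}\ge E\Big(\sum_{i\le k}(X_i-X_{k+i})\Big)^{2r}\ge kE(X_1-X_2)^{2r}\ge kEX_1^{2r}. \tag{3.2}$$

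For the block with maximum $\omega_j$, put $s_j=t\sqrt{\log(j+1)}\,\min_k\|S_k\|/\sqrt{v_k}$, the minimum being over that block. An exceedance in this block implies $|Z_k|\ge s_j$, and $s_j\ge t\sqrt{\log(j+1)}$. By Lemma 2.2 with $h=r+6$, the corresponding events $D_l(s_j)$ have total probability at most

$$C\sum_{j\ge1}(j+1)^{-t^2/4}+C_rt^{-2r}\le C_r't^{-2r}.$$

By (3.2), $s_j\sqrt k\ge tk^{1/2r}\|X_1\|/5$ throughout the block. Any other exceedance thus requires $|X_i|>\delta t\,i^{1/2r}\|X_1\|/5$ for some $i$. Since the $X_i$ have a common law, the probabilities of these events sum to at most $(5/(\delta t))^{2r}$.

For the lower bound, take $\lfloor N/2\rfloor$ ones and let the other values be zero. Put $k'=\min(k,N-k)$. The variance of $S_k$ is at least $ck'$, and Hoeffding's comparison gives $\|S_k-k\mu\|\le C_r\sqrt{k'}$. It suffices to show that, for any $J$ indices in distinct blocks,

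$$P\big[\max|S_k-k\mu|/\sqrt{k'}\ge c\sqrt{\log(J+1)}\big]\ge c, \tag{3.3}$$

with $c>0$ absolute. We then apply this to indices carrying the weights $\omega_1,\dots,\omega_J$.

For bounded $J$, (3.3) follows from the Paley–Zygmund inequality at one index. For large $J$, we may assume by reversal that at least half of the indices are at most $N/2$. Discard the smaller half of these and keep every third of the rest. This leaves at least $J/12$ indices $n_i$, with $n_1\ge2^{J/4-1}$ and $n_i\ge4n_{i-1}$. Put $n_0=0$.

Given the first $n_{i-1}$ draws, $S_{n_i}-S_{n_{i-1}}$ is hypergeometric, with success proportion in $[1/3,2/3]$ and sampling fraction at most $1/2$. Its variance is at least $n_i/12$. By the finite population Berry–Esseen theorem (Höglund (1978)), its standardized distribution function is within $C/\sqrt{n_i}$ of the normal distribution function $\Phi$. Thus, whatever the past, the event $|S_{n_i}-n_i\mu|\ge\sqrt{n_i(\log J)/12}$ has conditional probability at least

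$$2\{1-\Phi(\sqrt{\log J})\}-C2^{-J/8}\ge12/J.$$

At least one of these events occurs with probability at least $1-e^{-1}$. □

## 4. Applications

(i) *Optional stopping.* Suppose that $\sigma$ is known and that sampling stops at an arbitrary time $1\le\tau\le n\le N/2$. For a nominal error probability $\alpha$ and a fixed $c$, consider the interval

$$\frac{S_\tau}\tau\pm\sigma\sqrt{\Big(\frac1\alpha+c\Big)\frac{N-\tau}{\tau(N-1)}}.$$

Let $\alpha\to0$ with $2\alpha^{-3}\le n\le\exp(e^{1/(3\alpha)})$. By (1.2), the worst error probability over populations and stopping rules is $\alpha+(2-c+o(1))\alpha^2$. Thus every $c>2$ is eventually valid, and no $c<2$ is. Chebyshev's interval for a fixed sample size has $c=0$.

(ii) *Independent observations.* Any law with finite positive variance is a weak limit of finite populations whose means and variances also converge. Letting $N\to\infty$ shows that, for $t>t_\varepsilon$, the right side of (2.10) bounds

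$$P\Big[\max_{k\le n}|S_k-k\mu|/(\sigma\sqrt k)\ge t\Big]$$

for independent observations from that law. The same limit in Theorem 5.1 below shows that (1.2), under the same conditions on $t$ and $n$, is also the worst case in this setting.

(iii) *Permutation tests.* The statistic $\max_{k<N}|Z_k|$ is used to test for a change in mean at an unknown time. At large observed values, (2.11) bounds its permutation significance level with no condition on the data or scores.

## 5. Sharpness and open questions

One population matches all three terms of Theorem 2.1. Its early draws supply the powers of $t$, and its later draws supply $G$.

**THEOREM 5.1.** *For every $\varepsilon\in(0,1)$ there is $t_\varepsilon$ with the following property. Let $t\ge t_\varepsilon$ and $t^6\le n\le N/2$, and let the population consist of $\lceil Nt^{-5}\rceil$ ones, the other values being zero. Then*

$$P\Big[\max_{k\le n}|Z_k|\ge t\Big]\ge t^{-2}+(2-\varepsilon)t^{-4}+(1-\varepsilon)(1-e^{-G}), \tag{5.1}$$

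$$P\Big[\max_{k<N}|Z_k|\ge t\Big]\ge2t^{-2}+(3-\varepsilon)t^{-4}+(1-\varepsilon)(1-e^{-2G}). \tag{5.2}$$

PROOF. Put $\alpha=t^{-2}$. There are at least $2t$ ones, and their proportion is $q\sim t^{-5}$. For $j=1,2$, let $\lambda_j$ solve $j-\lambda_j=t\sqrt{\lambda_j}$, and put $k_j=\lfloor\lambda_j/q\rfloor$. Then

$$\lambda_1=\alpha-2\alpha^2+O(\alpha^3),\qquad\lambda_2=4\alpha+O(\alpha^2),\qquad k_2\le4t^3.$$

Since $\operatorname{Var}S_k\le kq$, the event $B=\{S_{k_1}\ge1\}\cup\{S_{k_2}\ge2\}$ implies a crossing.

Let $U=S_{k_1}$ and $V=S_{k_2}-S_{k_1}$. When $U+V\le2$ we have $1_B=U-\binom U2+\binom V2$. In general the discrepancy is $O(\binom{U+V}3)$, which has mean $O(\alpha^3)$. Hence

$$P[B]=(\alpha-2\alpha^2)-\tfrac12\alpha^2+\tfrac92\alpha^2+o(\alpha^2)=\alpha+(2+o(1))\alpha^2.$$

With tildes again denoting reversal, $P[B\cap\tilde B]\le EU\tilde U+O(\alpha^3)=(1+o(1))\alpha^2$. These estimates prove the theorem when $G\le t^{-5}$.

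Suppose that $G>t^{-5}$, so that $t=O(\sqrt{\log\log n})$. Put $\theta=\varepsilon/5$. Generate the draws in the order $X_1,X_N,X_2,X_{N-1},\dots$, comparing a fresh uniform variable each time with the proportion of ones remaining. Comparing the same variables with $q$ gives independent Bernoulli variables $X_k'$.

For $k\le n^{1-\theta}$, the variance of the remaining proportion gives $E|X_k-X_k'|\le2\sqrt k/N$. Therefore

$$E\max_{k\le n^{1-\theta}}k^{-1/2}\Big|\sum_{i\le k}(X_i-X_i')\Big|\le\sum_{k\le n^{1-\theta}}\frac{E|X_k-X'_k|}{\sqrt k}\le n^{-\theta}. \tag{5.3}$$

By Skorokhod embedding, the partial sums of the standardized $X_i'$, $i>k_2$, can be written as $W(\tau_k)$. Here $W$ is a Brownian motion, and $\tau_k$ has independent increments with mean $1$ and second moment $O(t^5)$.

Kolmogorov's inequality on dyadic blocks shows that $|\tau_k-k|\le k^{3/4}$ for all $k\ge n^\theta/2$, outside probability $O(t^5n^{-\theta/2})$. By the reflection principle, $W$ oscillates by at most $k^{2/5}$ on $[k-3k^{3/4},k+3k^{3/4}]$ for all $k\ge n^\theta$, outside probability $O(n^{-\theta})$. The first $k_2$ standardized terms contribute $O(t^6)$. Together with (5.3), this shows that, outside probability $o(t^{-5})$,

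$$|Z_k|\ge|W(u)|/\sqrt u-t^{-2}\qquad(n^\theta\le k\le n^{1-\theta},\ k\le u\le k+1). \tag{5.4}$$

The reversed sequence gives a second Brownian motion $\tilde W$ in the same way. By construction $W$, $\tilde W$ and the pair $(B,\tilde B)$ are independent.

Let $\psi(T,s)=P[\sup_{1\le u\le T}|W(u)|/\sqrt u\ge s]$. The Brownian form of the theorem of Darling and Erdős (1956) states that $\psi(T,s)\to1-e^{-g}$ if $s\to\infty$ and $s\varphi(s)\log T\to g\in(0,\infty)$. The function $\psi$ is increasing in $T$ and, by scaling, subadditive in $\log T$. These properties handle the limits $g=\infty$ and $g=0$, respectively, and give

$$\psi(T,s)\ge(1-o(1))(1-e^{-s\varphi(s)\log T})$$

uniformly in $T\ge1$.

Take $s=t+t^{-2}$ and $T=n^{1-3\theta}$. The right side of (5.4) then reaches $t$ with probability at least $(1-4\theta-o(1))(1-e^{-G})$. The probability that this happens for at least one of $W,\tilde W$ is at least $(1-4\theta-o(1))(1-e^{-2G})$. Combining these events with the independent events $B$ and $B\cup\tilde B$ proves (5.1) and (5.2). □

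PROOF OF COROLLARIES 1.1–1.3. The first two follow from Theorems 2.1 and 5.1, with $n=\lfloor N/2\rfloor$ for the second.

For the third, $t^2=2\log\log n$ gives $G\to\infty$, and hence $\Pi_{n,N}(t)\to1$. If $t^2\ge(2+\varepsilon)\log\log n$, then $t^2G\to0$ uniformly, and (2.10) gives $t^2\Pi_{n,N}(t)\le1+o(1)$. For smaller $t$ use $\Pi_{n,N}(t)\le1$. □

Two matters remain open. First, we have not computed $t_\varepsilon$, and a version of (2.10) with good numerical constants at conventional confidence levels would be useful. Second, the coefficients of the Noé–Vandewiele series tend to $1,2,10,74,\dots$. We do not know whether the next term of the worst case is $10t^{-6}$ when $n$ is large and $G$ is negligible.
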